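# Decompression Without Decomposition: Approximating Big Tensors of Small Nuclear Norm from Small Replicas in Polynomial Time

Claude

*Autonomous unpublished manuscript*

This article asks how small a randomly compressed copy of a big tensor can be if the tensor must be reconstructed in polynomial time. For any $I\times J\times K$ tensor $T$, data-independent replicas with $\tilde O(F(I+J+K)+F^2)$ entries in total suffice to fit $T$ as well as the best model of nuclear norm at most $\sqrt F\|T\|$, in expectation and up to an additive squared error $\varepsilon\|T\|^2$. Here $\tilde O$ hides a polynomial in $\log(2F)$ and $1/\varepsilon$. The competing models include all nonnegative rank-$F$ decompositions. Their factors need not be unique, independent, incoherent or random, and the residual is arbitrary. The decoder returns a tensor, not its rank-one factors. For $F\le I\le J\le K$, the storage is optimal up to the hidden factor. The result extends to every fixed order, with a constant-factor loss in fit. Under the hardness hypothesis for tensor PCA, no polynomial-time scheme, linear or not, can lower $F^2$ to $F^{2-c}$ for tensors of order $d$ and side $n$ with $n\le F\le n^{d/2}$.

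## I. Introduction

An $I\times J\times K$ tensor of rank $F$ has about $F(I+J+K)$ parameters. For big data, one would like to store roughly that many numbers, obtain them in one pass of linear compression, and get the tensor back efficiently, even if it is only approximately of low rank.

Sidiropoulos, Papalexakis and Faloutsos [1] proposed PARACOMP for this purpose. It compresses the tensor into small random replicas, decomposes each replica, and joins the factors. When $F\le I\le J\le K$ and the factor matrices have full column rank, storage of order $FK$ is enough. Their guarantee concerns identifiability from noiseless data, and does not supply a polynomial-time method for decomposing the replicas. For $K<F$ their bound can lose a factor of $F$, which they suspected was avoidable.

Later work obtains either small storage or efficiency under weaker assumptions. Shah, Rao and Tang [2] obtain both, but for noiseless tensors with linearly independent factors. Ibrahim, Fu and Li [3] need about as many measurements as parameters, but their estimator solves a nonconvex fitting problem.

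Efficient methods that allow general factors store more. For side $n$, Tucker sketches [4]–[6] keep about $nF+F^3$ numbers. The sum-of-squares method of Barak and Moitra [7], for incoherent factors, uses about $n^{3/2}F$ in our normalization. At $F=n$ these counts are $n^3$ and $n^{5/2}$, against $n^2$ parameters.

This article reaches $nF+F^2$ by keeping the compression step of PARACOMP and dropping the decomposition step. The decoder uses the replicas to learn a subspace of dimension about $F$ that fits the slabs of the tensor. The benchmark is the best model of nuclear norm at most $\sqrt F\|T\|$, and the additive error is $\varepsilon\|T\|^2$ (Theorem 3). In this approximate sense, the storage gain $IJ/F$ sought in [1] is attained in polynomial time, with arbitrary noise. Theorem 4 treats higher orders. Theorem 5 shows that $nF$ is necessary, and that the exponent in $F^2$ is necessary if tensor PCA is hard. Rank-$F$ models whose terms nearly cancel can have large nuclear norm, and are not covered at this cost.

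Several ingredients are borrowed. Partial transposition is the separability test of Peres [8], and related rearrangements underlie the tensor algorithms of [7], [9], [10]. Learning a subspace through a shared covariance comes from multi-task learning [11], [12], and we use matrix exponential weights [13] to do it. The converse adapts a hardness amplification argument of Nagda and Raghavendra [14]. The main new step, Theorem 2, bounds the number of slabs from which the subspace can be learned for worst-case factors.

**Notation:** $\|\cdot\|$ is the Euclidean (Frobenius) norm and $\|\cdot\|_{\rm op}$ the spectral norm. The outer product is $\circ$, the mode product is $\times_k$, and $T_{(k)}$ is the unfolding with rows indexed by mode $k$. Contraction with vectors is written $T(u,:,w)$, and so on. *Slabs* are the matrices $T(i,:,:)$. For a subspace $\mathcal V$ of matrices, $\Pi_{\mathcal V}T$ projects every slab onto $\mathcal V$. Projectors are orthogonal, $\mathbf I$ is the identity, and $P^\perp=\mathbf I-P$. A *density matrix* is positive semidefinite with unit trace. Compression vectors and matrices have independent standard Gaussian entries unless stated otherwise. They are shared by the encoder and decoder and do not count as storage.

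## II. Preliminaries

**Nuclear norm:** $\|X\|_*$ is the least value of $\sum_f\lambda_f$ over decompositions $X=\sum_f\lambda_f\,a_f\circ b_f\circ c_f$ with unit vectors and $\lambda_f>0$. Projecting a mode does not increase it. Our benchmark is
$$e_F(T)=\min\{\|T-X\|^2:\ \|X\|_*\le\sqrt F\,\|T\|\}.$$
The same definitions apply in every order.

**Claim 1:** If $X$ has an $F$-term decomposition with $\sum_f\lambda_f^2\le C\|X\|^2$, then $e_{CF}(T)\le\|T-X\|^2$. For nonnegative factors one may take $C=1$.

*Proof:* Replace $X$ by its multiple closest to $T$. Then $\|X\|\le\|T\|$, and Cauchy–Schwarz gives $\|X\|_*\le\sqrt{CF}\|T\|$. For nonnegative factors, all cross terms in $\|X\|^2$ are nonnegative. ∎

**Partial transposition:** For a symmetric operator $\omega$ on $\mathbb R^{n_1\times n_2}$, define
$$\omega^\Gamma(jk,j'k')=\omega(jk',j'k),\qquad (\mathrm{Tr}_2\,\omega)(j,j')=\sum_k\omega(jk,j'k).$$
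The map $\Gamma$ is self-adjoint and preserves traces. For a matrix $y$, let $[y]$ be the operator $z\mapsto\langle y,z\rangle y$. Then $[y]^\Gamma$ maps $z$ to $yz^Ty$. Hence $[y]^\Gamma=[y]$ when $y$ has rank one, and in general
$$([y]^\Gamma)^2=(yy^T)\otimes(y^Ty),\qquad \|[y]^\Gamma\|_{\rm op}=\|y\|_{\rm op}^2.\tag{1}$$

**Gaussian estimates:** A centered Gaussian vector satisfies $\mathbb E\|x\|^4\le3(\mathbb E\|x\|^2)^2$. By successive conditioning,
$$\mathbb E(v^Tzw)^4\le9\|z\|^4,\qquad \mathbb E\,T(u,v,w)^4\le27\|T\|^4.\tag{2}$$

**Theorem 1** [15]**:** If $y$ is an $n_1\times n_2$ matrix with centered, jointly Gaussian entries, and $\|\mathbb Eyy^T\|_{\rm op},\|\mathbb Ey^Ty\|_{\rm op}\le\sigma^2$, then $\Pr(\|y\|_{\rm op}>\tau)\le(n_1+n_2)e^{-\tau^2/(2\sigma^2)}$.

## III. Tensor Compression

A *replica* is a tensor $Y=T\times_1U^T\times_2V^T\times_3W^T$. We use two kinds. In a *cube*, $U,V,W$ are Gaussian, with $L,M,N$ columns. In a *fiber*, one of them is the identity and the other two are Gaussian vectors.

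Fibers locate the dominant directions of a mode. This is randomized range finding [16], analyzed here by the small-ball method [17].

**Lemma 1:** If $P$ projects onto the span of $t$ independent fibers $z_i=T(u_i,:,w_i)$, then $\mathbb E\|P^\perp T_{(2)}\|_{\rm op}\le6\|T\|/\sqrt t$.

*Proof:* By (2) and Hölder's inequality, $\mathbb E|\langle z_1,b\rangle|\ge\|T_{(2)}^Tb\|/3$ for every fixed $b$. Considering vectors orthogonal to all the fibers gives
$$\tfrac13\|P^\perp T_{(2)}\|_{\rm op}\le\sup_{\|b\|\le1}\Big(\mathbb E|\langle z_1,b\rangle|-\tfrac1t\sum_i|\langle z_i,b\rangle|\Big).$$
By symmetrization and contraction, the right side has expectation at most $2\,\mathbb E\|t^{-1}\sum_i\pm z_i\|\le2\|T\|/\sqrt t$, where the signs are independent and uniform. ∎

A *Gaussian slab* of a tensor $Z$ is $Z(g,:,:)$ with $g$ Gaussian. A cube supplies Gaussian slabs of an approximation to any small block of $T$, even if the block is chosen after compression.

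**Lemma 2:** Let $P,Q$ be projectors, independent of $U,V,W$, of ranks at most $n_1,n_2\ge1$. Let $0<\zeta\le1$, $M\ge n_1/\zeta$, $N\ge n_2/\zeta$, and
$$Z=T\times_2(PVV^T/M)\times_3(QWW^T/N).$$
Then $\mathbb E\|Z-T\times_2P\times_3Q\|^2\le8\zeta\|T\|^2$. Given $P,Q,V,W$, the matrices $PV\,Y(l,:,:)\,W^TQ/(MN)$ are $L$ independent Gaussian slabs of $Z$.

*Proof:* For $A=PVV^T/M$ we have $\mathbb EA=P$ and
$$\mathbb EA^TA=(1+1/M)P+(\mathrm{Tr}P/M)\mathbf I\preceq P+2\zeta\mathbf I.$$
The same holds in the third mode. The variance of $Z$ is therefore at most $(4\zeta+4\zeta^2)\|T\|^2$. The last statement follows from $Y(l,:,:)=V^TT(U(:,l),:,:)W$. ∎

Once a subspace for the slabs is known, fibers finish the reconstruction.

**Lemma 3:** Let $\dim\mathcal V\le r$. From $t$ fresh fibers, form
$$\hat T(i,:,:)=\frac1t\sum_{a=1}^tT(i,v_a,w_a)\,\Pi_{\mathcal V}(v_aw_a^T).$$
Then $\mathbb E\|T-\hat T\|^2\le\|T-\Pi_{\mathcal V}T\|^2+9r\|T\|^2/t$.

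*Proof:* The estimate has mean $\Pi_{\mathcal V}T$. For a slab $z$ and a unit matrix $e$, (2) and Cauchy–Schwarz give $\mathbb E(v^Tzw)^2(v^Tew)^2\le9\|z\|^2$. Sum over the slabs and an orthonormal basis of $\mathcal V$. ∎

It remains to find $\mathcal V$. Taking the span of observed slabs would require about $F$ slabs of size $F\times F$, which is the cost of a Tucker core. We must learn the subspace from far fewer slabs than its dimension.

> **Call-out #1: Why $F^2$?** Here is a heuristic. A unit $n\times n$ slab $x$ with evenly spread singular values has $\|[x]\|_{\rm op}=1$, but $\|[x]^\Gamma\|_{\rm op}\approx1/n$. After partial transposition, an average over $L$ slabs fluctuates by about $1/(n\sqrt L)$, while the rank-one components, of weight about $1/F$, are unchanged. They become visible when $Ln^2\approx F^2$. The difficulty is that fitting residuals need not have evenly spread singular values. We will force them to, and then remove that constraint in stages.

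## IV. Stepping-Stone Results

Throughout this section, $Z$ is $I\times n_1\times n_2$ with $n_1\ge n_2$ and $\|Z\|\le2$, and $x=Z(g,:,:)$ is a Gaussian slab. Thus $\mathbb E\|x\|^2\le4$ and $\mathbb E\|x\|^4\le48$.

For $\alpha,\delta\in(0,1)$, call $Z$ *$(\alpha,\delta)$-diffuse* if
$$\|Z-Z\times_2P^\perp\times_3Q^\perp\|^2\le\delta$$
for all projectors with $\operatorname{rank}P\le\alpha n_1$ and $\operatorname{rank}Q\le\alpha n_2$.

For an operator $H\succeq0$ on slabs and $0<\tau\le\infty$, set
$$\phi_\tau(H;x)=\min_{\|y\|_{\rm op}\le\tau}\big(\|x-y\|^2+\langle y,Hy\rangle\big),\qquad\Phi_\tau(H)=\mathbb E\,\phi_\tau(H;x).$$
For $\tau=\infty$ the minimizer is $(\mathbf I+H)^{-1}x$ and the value is $\langle x,H(\mathbf I+H)^{-1}x\rangle$. So $\Phi_\infty(H)$ measures the energy of $Z$ in the large eigenspaces of $H$.

The function $\phi_\tau$ is concave in $H$, nonincreasing in $\tau$, and at most $\|x\|^2$. Its minimizer $y$ satisfies
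$$\|y\|\le\|x\|,\qquad\phi_\tau(H';x)-\phi_\tau(H;x)\le\langle y,(H'-H)y\rangle.\tag{3}$$
The first inequality holds because shrinking $y$ cannot lower the objective, which forces $\|y\|^2\le\langle x,y\rangle$. The second holds because $y$ is also feasible for $H'$.

**Lemma 4:** Let $\mathcal D$ be a compact convex set of $\nu\times\nu$ density matrices containing $\mathbf I/\nu$. Let $\mathcal L$ be a linear map with $\mathcal L\omega\succeq0$ on $\mathcal D$, and define the symmetric matrix $G(y)$ by $\langle\omega,G(y)\rangle=\langle y,(\mathcal L\omega)y\rangle$. Suppose that, for $\|y\|_{\rm op}\le\tau$ and $\omega\in\mathcal D$,
$$\|G(y)\|_{\rm op}\le b,\qquad\langle\omega,G(y)^2\rangle\le v(1+\|y\|^2).$$
Given $H\succeq0$ and $\gamma>0$, one can use $O(1+(b/\gamma+v/\gamma^2)\log2\nu)$ Gaussian slabs to find $\bar\omega\in\mathcal D$ with
$$\mathbb E\,\Phi_\tau(H+\mathcal L\bar\omega)\ge\max_{\omega\in\mathcal D}\Phi_\tau(H+\mathcal L\omega)-\gamma.$$

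*Proof:* Put $\eta=\min(1/b,\gamma/(10v))$ and $s=\lceil2\log(2\nu)/(\eta\gamma)\rceil$. At step $t$, let $\omega_t$ maximize
$$f_t(\omega)=\eta\sum_{i<t}\langle\omega,G_i\rangle-\mathrm{Tr}(\omega\log\omega)$$
over $\mathcal D$. Read a fresh slab $x_t$, find the minimizer $y_t$ in $\phi_\tau(H+\mathcal L\omega_t;x_t)$, and put $G_t=G(y_t)$.

The entropy has infinite slope at singular matrices, so $\omega_t\succ0$. First-order optimality gives $f_t(\omega)\le f_t(\omega_t)-\mathrm{Tr}\,\omega(\log\omega-\log\omega_t)$ on $\mathcal D$. The Gibbs variational principle, the Golden–Thompson inequality, and $e^a\le1+a+a^2$ for $|a|\le1$ now give
$$f_{t+1}(\omega_{t+1})-f_t(\omega_t)\le\log\mathrm{Tr}\,e^{\log\omega_t+\eta G_t}\le\eta\langle\omega_t,G_t\rangle+\eta^2\langle\omega_t,G_t^2\rangle.$$
Since $f_1(\omega_1)=\log\nu$, summation shows that every $\omega\in\mathcal D$ satisfies
$$\sum_{t\le s}\langle\omega-\omega_t,G_t\rangle\le\frac{\log\nu}\eta+\eta\sum_{t\le s}\langle\omega_t,G_t^2\rangle.\tag{4}$$
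The right side has expectation at most $s\gamma/2+5\eta vs\le s\gamma$. Apply (3), the independence of $x_t$ and $\omega_t$, and concavity, with $\bar\omega=s^{-1}\sum_t\omega_t$. ∎

We first apply this to
$$\mathcal D_0=\Big\{\omega\succeq0:\ \omega^\Gamma\succeq0,\ \mathrm{Tr}\,\omega=1,\ \mathrm{Tr}_2\,\omega\preceq\frac{2\,\mathbf I}{\alpha n_1}\Big\},\qquad\mathcal L_0\omega=\frac F\delta\,\omega^\Gamma.$$
Here $G(y)=(F/\delta)[y]^\Gamma$. By (1), $([y]^\Gamma)^2\preceq\tau^2(yy^T)\otimes\mathbf I$, so we may take
$$b=\frac{F\tau^2}\delta,\qquad v=\frac{2F^2\tau^2}{\alpha\delta^2n_1}.\tag{5}$$

**Lemma 5:** If $Z$ is $(\alpha,\delta)$-diffuse and $\|X\|_*\le\sqrt F$, then some $\omega\in\mathcal D_0$ has
$$\Phi_\infty(\mathcal L_0\omega)\ge\|Z\|^2-\|Z-X\|^2-2\delta.$$

*Proof:* Write $X=\sqrt F\sum_fp_f\,a_f\circ b_f\circ c_f$, with unit vectors, $p_f>0$ and $\sum_fp_f\le1$. Let $P$ project onto the eigenvectors of $\sum_fp_fb_fb_f^T$ with eigenvalue above $1/(\alpha n_1)$. Its rank is at most $\alpha n_1$. For $X'=X\times_2P^\perp$, diffuseness gives $\|Z-X'\|^2\le\|Z-X\|^2+\delta$.

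Put $z_f=P^\perp b_fc_f^T$ and $\omega=\sum_fp_f[z_f]+\theta\mathbf I/(n_1n_2)$, with $\theta\in[0,1]$ chosen to make the trace one. Then $\omega^\Gamma=\omega$ and $\omega\in\mathcal D_0$. For $x'=X'(g,:,:)$ and any $y$,
$$2\langle x',y\rangle=2\sqrt F\sum_fp_f\langle g,a_f\rangle\langle z_f,y\rangle\le\langle y,(\mathcal L_0\omega)y\rangle+\delta\sum_fp_f\langle g,a_f\rangle^2.$$
Also $\|x-y\|^2+2\langle x',y\rangle\ge\|x\|^2-\|x-x'\|^2$. Combining these and taking expectations gives $\Phi_\infty(\mathcal L_0\omega)\ge\|Z\|^2-\|Z-X'\|^2-\delta$. ∎

By (5), learning is cheap when $\tau$ is small. However, a large $\Phi_\tau(H)$ need not imply a large $\Phi_\infty(H)$. The next lemma replaces the constraint on each residual by row and column penalties common to all slabs.

Let $\mathcal D_1$ be the set of all density matrices of size $n_1+n_2$, with diagonal blocks $\omega_{11},\omega_{22}$. Let $\mathcal M\omega$ be the operator $z\mapsto\omega_{11}z+z\,\omega_{22}$.

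**Lemma 6:** Let $0<\gamma<1$ and $\beta=2\log(49(n_1+n_2)/\gamma^2)$. For every $H\succeq0$ and finite $\tau$,
$$\Phi_\tau(H)\le\max_{\omega\in\mathcal D_1}\Phi_\infty\big(H+\beta\tau^{-2}\mathcal M\omega\big)+\gamma.$$

*Proof:* Let $\omega$ be a maximizer. Put $H'=H+\beta\tau^{-2}\mathcal M\omega$ and $y=(\mathbf I+H')^{-1}x$. The gradient of the objective in $\omega$ is $\beta\tau^{-2}\,\mathbb E\operatorname{diag}(yy^T,y^Ty)$. By optimality, its largest eigenvalue equals its inner product with $\omega$, which is at most
$$\mathbb E\langle y,H'y\rangle\le\mathbb E\|x\|^2/4\le1.$$
As $y$ is Gaussian, Theorem 1 gives $\Pr(\|y\|_{\rm op}>\tau)\le\gamma^2/49$. Outside this event $y$ is feasible, so $\phi_\tau(H;x)\le\phi_\infty(H';x)$. By Cauchy–Schwarz, the event itself contributes at most $(48\gamma^2/49)^{1/2}\le\gamma$. ∎

**Theorem 2:** Let $Z$ be $(\alpha,\delta)$-diffuse. There is a procedure that reads
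$$\Big(1+\frac F{n_2}+\frac{F^2}{n_1n_2}\Big)\operatorname{poly}(\log2n_1,1/\alpha,1/\delta)\tag{6}$$
Gaussian slabs and returns a subspace $\mathcal V$, always of dimension at most $F/\delta^2$, such that every $X$ with $\|X\|_*\le\sqrt F$ satisfies
$$\mathbb E\|Z-\Pi_{\mathcal V}Z\|^2\le\|Z-X\|^2+19\delta.$$

*Proof:* Put $\ell=\lceil\log_2n_2\rceil+3$ and $\gamma=\delta/\ell$. With $\beta$ as in Lemma 6, put
$$\tau_0^2=\frac{2\beta}{\alpha\delta n_2},\qquad\tau_i=2^i\tau_0.$$

*Initial stage.* Apply Lemma 4 to $\mathcal D_0,\mathcal L_0$, with $H=0$, level $\tau_0$ and accuracy $\delta$. By (5), the number of slabs obeys (6). By Lemma 5, the resulting operator $H_0\succeq0$, of trace $F/\delta$, satisfies
$$\mathbb E\,\Phi_{\tau_0}(H_0)\ge\|Z\|^2-\|Z-X\|^2-3\delta.$$

*Relaxing the constraint.* For $i=1,\dots,\ell$, apply Lemma 4 to $\mathcal D_1$ and $\beta\tau_{i-1}^{-2}\mathcal M$, with $H=H_{i-1}$, level $\tau_i$ and accuracy $\gamma$. Set $H_i=H_{i-1}+\beta\tau_{i-1}^{-2}\mathcal M\bar\omega$.

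Because $\tau_i/\tau_{i-1}=2$, we may take $b=4\beta$ and $v=16\beta^2$. These stages therefore also fit within (6). Lemma 6 and $\Phi_{\tau_i}\ge\Phi_\infty$ give
$$\mathbb E\,\Phi_{\tau_i}(H_i)\ge\mathbb E\,\Phi_{\tau_{i-1}}(H_{i-1})-2\gamma.$$
At the end, $\tau_\ell^2\ge48/\delta$. The constraint is inactive when $\|x\|\le\tau_\ell$, so $\Phi_{\tau_\ell}\le\Phi_\infty+\mathbb E\|x\|^4/\tau_\ell^2\le\Phi_\infty+\delta$. Hence
$$\mathbb E\,\Phi_\infty(H_\ell)\ge\|Z\|^2-\|Z-X\|^2-6\delta.\tag{7}$$

*Extracting the subspace.* We have $H_\ell z=H_0z+\Lambda z+z\Lambda'$, where $\Lambda,\Lambda'\succeq0$ have total trace at most $4\beta/(3\tau_0^2)\le\alpha\delta n_2$. Let $P,Q$ project onto their eigenvectors with eigenvalue above $\delta$. Both ranks are at most $\alpha n_2$.

Let $\mathcal W$ be the span of the eigenvectors of $H_0$ with eigenvalue above $\delta$, and return $\mathcal V=P^\perp\mathcal WQ^\perp$. Its dimension is at most $F/\delta^2$.

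The matrix $y=P^\perp xQ^\perp-\Pi_{\mathcal V}x$ satisfies $Py=0$, $yQ=0$ and $y\perp\mathcal V$. It is thus also orthogonal to $\mathcal W$, and $\langle y,H_\ell y\rangle\le3\delta\|x\|^2$. Moreover,
$$\|x-y\|^2=\|x-P^\perp xQ^\perp\|^2+\|\Pi_{\mathcal V}x\|^2.$$
Diffuseness gives $\Phi_\infty(H_\ell)\le\|\Pi_{\mathcal V}Z\|^2+13\delta$. Combine this with (7). ∎

## V. Main Results

An arbitrary tensor is not diffuse. We now cut it into a few diffuse blocks and a remainder that the benchmark cannot fit either. Let $0<\varepsilon<1$, and put
$$h=\Big\lceil\log_2\frac{144F}{\varepsilon^2}\Big\rceil,\qquad\delta=\frac\varepsilon{27(h+1)^2},\qquad\alpha=\frac{\delta^4}{162},\qquad r=\frac{(h+1)^2F}{\delta^2}.$$

**Fork step:** Store the following independent replicas.

1. $\lceil108/\varepsilon\rceil$ scalars $T(u,v,w)$.
2. $2^h$ fibers along each of the second and third modes.
3. For each $0\le j,k\le h$, one cube with $M=\lceil8\cdot2^j/\delta^3\rceil$, $N=\lceil8\cdot2^k/\delta^3\rceil$, and $L$ given by (6) for $\{n_1,n_2\}=\{2^j,2^k\}$.
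4. $\lceil9r/\varepsilon\rceil$ fibers along the first mode.

Each cube has $\tilde O(n_1n_2+Fn_1+F^2)=\tilde O(F^2)$ entries. The fibers have $\tilde O(F(I+J+K))$ entries in total.

**Join step:** Divide all replicas by the square root of twice the mean square of the stored scalars. By (2) and Chebyshev's inequality, the rescaled tensor has $1/3\le\|T\|^2\le1$, except with probability $\varepsilon$. Assume this for now.

Let $\mathcal B_j$ be the span of the first $2^j$ second-mode fibers, with $\mathcal B_{-1}=0$. Let $P_j$ project onto $\mathcal B_j\cap\mathcal B_{j-1}^\perp$, and define $Q_k$ likewise in the third mode. Set $T_{jk}=T\times_2P_j\times_3Q_k$.

By Lemma 2, cube $(j,k)$ supplies Gaussian slabs of an approximation $Z_{jk}$ to $T_{jk}$. In orthonormal coordinates, padded with zeros, these slabs are $2^j\times2^k$. Apply Theorem 2, transposing if $j<k$. Project the returned subspace back onto the block, which cannot worsen the fit, and call it $\mathcal V_{jk}$. Finally, apply Lemma 3 to $\mathcal V=\bigoplus_{j,k}\mathcal V_{jk}$, whose dimension is at most $r$.

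**Error on the blocks:** Let $X$ attain $e_F(T)$, and let $X_{jk}$ be its blocks. Then $\|T-X\|\le1$ and $\|X_{jk}\|_*\le\sqrt F$. Lemmas 1 and 2, with Markov's inequality, show that with probability at least $1-3\delta$,
$$\|P_jT_{(2)}\|_{\rm op}\le\frac{9}{2^{j/2}\delta},\qquad\|Q_kT_{(3)}\|_{\rm op}\le\frac9{2^{k/2}\delta},\qquad\|Z_{jk}-T_{jk}\|\le\delta.$$
On this event, removing $\alpha2^j$ and $\alpha2^k$ directions from the two modes removes squared norm at most $162\alpha/\delta^2=\delta^2$ from $T_{jk}$. It therefore removes at most $4\delta^2\le\delta$ from $Z_{jk}$. So $Z_{jk}$ is diffuse, its norm is at most 2, and Theorem 2 applies.

Replacing $Z_{jk}$ by $T_{jk}$ on the two sides of that theorem costs at most $2\delta$ and $3\delta$. Off the event, the error is at most 1. Consequently,
$$\mathbb E\|T_{jk}-\Pi_{\mathcal V_{jk}}T_{jk}\|^2\le\mathbb E\|T_{jk}-X_{jk}\|^2+27\delta.\tag{8}$$

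**Error on the remainder:** Let $P=\sum_jP_j$ and $Q=\sum_kQ_k$. The remainder is
$$T'=T-\sum_{j,k}T_{jk}=T\times_2P^\perp+T\times_2P\times_3Q^\perp,$$
and $X'$ is defined in the same way. The inner product of $T'$ with any unit rank-one tensor is at most $\|P^\perp T_{(2)}\|_{\rm op}+\|Q^\perp T_{(3)}\|_{\rm op}$. By Lemma 1, $\mathbb E\langle T',X\rangle\le12\sqrt F\,2^{-h/2}\le\varepsilon$. Since $\langle T',X\rangle=\langle T',X'\rangle$,
$$\mathbb E\|T'\|^2\le\mathbb E\|T'-X'\|^2+2\varepsilon.\tag{9}$$

The blocks and the remainder are orthogonal. Adding (8) and (9) gives
$$\mathbb E\|T-\Pi_{\mathcal V}T\|^2\le e_F(T)+3\varepsilon\le e_F(T)+9\varepsilon\|T\|^2.$$
Failure of the initial scaling adds at most $\varepsilon\|T\|^2$, as does Lemma 3. Replacing $\varepsilon$ by $\varepsilon/11$ gives the error bound in the following theorem. Call-out #2 justifies the running time.

**Theorem 3:** For all $I,J,K,F\ge1$ and $0<\varepsilon<1$, the fork step is a data-independent linear sketch with
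$$\tilde O\big(F(I+J+K)+F^2\big)$$
entries. The join step runs in time polynomial in $I,J,K,F,1/\varepsilon$. For every real tensor $T$, its output satisfies
$$\mathbb E\|T-\hat T\|^2\le e_F(T)+\varepsilon\|T\|^2.$$

> **Call-out #2: Running time and word length.** Apart from linear algebra, the decoder solves the convex programs of Lemma 4. Their feasible sets are spectral-norm balls, $\mathcal D_0$ and $\mathcal D_1$. These have efficient separation oracles and contain balls of inverse-polynomial radius in their affine hulls. The objectives are strongly convex or concave, so the ellipsoid method [18] finds the optimizers to any inverse-polynomial accuracy.
>
> Numerical errors only add up, because (4) holds for every sequence $G_t$ with $\|G_t\|_{\rm op}\le b$. Rounding the replicas is equally harmless. A perturbation of norm $\theta\le1$ adds $3\theta$ to the bound in Lemma 1 and changes $\phi_\tau$ by $O(\theta(1+\|x\|))$, while the estimate in Lemma 3 is linear. After a common scaling, $O(\log(2IJKF/\varepsilon))$ bits per entry suffice.

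**Remark 1:** If $F$ is at most the largest dimension, the term $F^2$ is absorbed. This covers both regimes of [1], including the one in which that paper loses a factor of $F$. By Claim 1, $e_F(T)$ may be replaced by the squared error of any nonnegative rank-$F$ model.

### A. Higher-order tensors

Theorem 3 can be applied to the cores of a tensor-train sketch such as [19].

**Theorem 4:** Fix $d\ge3$. For order-$d$ tensors with sides at most $n$, there is a data-independent linear sketch with $\tilde O(nF+F^2)$ entries and a polynomial-time decoder such that, for every $T$, with probability at least $0.9$,
$$\|T-\hat T\|^2\le C_d\,e_F(T)+\varepsilon\|T\|^2.$$

*Proof:* All constants may depend on $d$. Normalize $\|T\|=1$, let $X$ attain $e_F(T)$, and put $\eta^2=e_F(T)+\varepsilon$ and $r=\lceil F/\varepsilon\rceil$. Let $T_k$ be the unfolding whose rows are indexed by the first $k$ modes. The corresponding unfolding of $X$ has nuclear norm at most $\sqrt F$, so its squared distance from rank $r$ is at most $F/r$. Thus $\|T_k-S_k\|\le2\eta$ for some $S_k$ of rank at most $r$.

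We construct matrices $B_k$, with at most $r$ orthonormal columns, such that $\|(\mathbf I-B_kB_k^T)T_k\|=O(\eta)$. Start with $B_0=1$.

For step $k$, compress the grouped modes before $k$ by $\Omega^T$, and those after $k$ by $\Omega'^T$. These are fresh matrices with $m=Cr$ columns and $N(0,1/m)$ entries, except that $\Omega'=1$ for $k=d$. Call the resulting three-way tensor $\Psi$, and store its sketch from Theorem 3 with parameter $O(F)$.

For large enough constants, Gaussian singular-value bounds and the Markov and Chebyshev inequalities give all of the following with probability at least $1-1/(10d)$.

- $\Omega^T$ preserves norms within a factor of 2 on the range of $B_{k-1}$, and $\Omega'^T$ does so on the row space of $S_k$.
- $1/2\le\|\Psi\|\le2$, and the compressed $X$ has nuclear norm $O(\sqrt F)$.
- The residuals $T-X$, $T_k-S_k$ and $(\mathbf I-B_{k-1}B_{k-1}^T)T_{k-1}$ have norm $O(\eta)$ after either or both compressions.
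- The estimate $\hat\Psi$ from Theorem 3 is within $O(\eta)$ of $\Psi$.

Apply $B_{k-1}(\Omega^TB_{k-1})^\dagger$ to the first mode of $\hat\Psi$, and unfold the result into a matrix $A$. These bounds give $\|A-T_k\Omega'\|=O(\eta)$. For $k=d$, output $A$.

Otherwise, let $B_k$ hold the top $r$ left singular vectors of $A$. Since $\|A-S_k\Omega'\|=O(\eta)$, we have $\|(\mathbf I-B_kB_k^T)S_k\Omega'\|=O(\eta)$. The first property lets us drop $\Omega'$, which completes the induction. Finally, rescale $\varepsilon$. ∎

## VI. Limits of Compression

Fix constants $C$ and $\varepsilon<1$. A *$b$-bit scheme* is any encoder and decoder, sharing randomness, that use $b$ bits and achieve
$$\|T-\hat T\|^2\le C\,e_F(T)+\varepsilon\|T\|^2$$
with probability at least $1/2$ for every $T$ of polynomially bounded and inverse-polynomially large norm. Theorems 3 and 4 give such schemes.

In this section $N$ denotes a number of entries, and $G$ is standard Gaussian in $\mathbb R^N$.

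**Lemma 7:** Fix $\varepsilon'<1$. If $b=o(N)$, any $b$-bit encoding reconstructs $G$ within squared error $\varepsilon'N$ with probability $o(1)$.

*Proof:* Condition on all the random coins. With probability $1-o(1)$, $G$ lies where its density is at most $(2\pi e)^{-N/2}e^{o(N)}$. The balls around the $2^b$ possible outputs have total volume at most $2^b(2\pi e\varepsilon')^{N/2}$. ∎

We will construct tensors that have small $e_F$ but look like $G$ to efficient algorithms. Let $N=n^d$, and let $\xi$ be an outer product of $d$ independent uniform unit vectors. A *test* is a family of polynomial-size randomized circuits that read polynomially many bits of their input. We identify a test with its acceptance probability.

**Hypothesis $H_d$ (tensor PCA):** For every $c>0$, no test distinguishes $G$ from $G+N^{1/4-c}\xi$ with both error probabilities at most $1/3$ for infinitely many $n$.

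This is the nonuniform, asymmetric form of the usual conjecture for the spiked tensor model [20]. See [9], [21] for evidence.

Write $\|\cdot\|_q$ for the Gaussian $L^q$ norm, and $U_\rho f(y)=\mathbb Ef(\rho y+\sqrt{1-\rho^2}\,G)$. The operator $U_\rho$ multiplies Hermite components of degree $k$ by $\rho^k$. We use three known inequalities.

- *Hypercontractivity* [22]: $\|f\|_q\le(q-1)^{k/2}\|f\|_2$ for polynomials of degree $k$ and $q\ge2$.
- *Reverse hypercontractivity* [23]: $\mathbb E[1/U_{1/2}f]\le(\mathbb E\sqrt f)^{-2}$ for $f\ge0$.
- *Transportation* [24], [25]: the increasing triangular map between a law $\pi$ with positive density and $N(0,\sigma^2\mathbf I)$ has mean squared displacement at most $2\sigma^2\,\mathrm{KL}(\pi\|N(0,\sigma^2\mathbf I))$.

Fix $0<\kappa<1/4$, and put
$$\gamma=N^{-\kappa},\qquad\mu^2=\gamma\sqrt N,\qquad\sigma^2=1+\mu^2/N.$$
The degree-$k$ Hermite component of the likelihood ratio of $G+\lambda\xi$ has squared norm $\lambda^{2k}\mathbb E\langle\xi,\xi'\rangle^k/k!$, where $\xi'$ is an independent copy [21]. This is zero for odd $k$, and $O_k((\lambda^2/\sqrt N)^k)$ for even $k$.

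Let $1+\psi$ be this likelihood ratio for $\lambda=\mu$, truncated at a constant degree $D\ge2$. Its quadratic component is $\mu^2(\|y\|^2-N)/(2N)$, so $\|\psi\|_2^2=\gamma^2/2+O(\gamma^4)$. The next lemma is a Gaussian version of the argument in [14].

**Lemma 8:** Under $H_d$, there is a constant $D$ such that every test $f$ satisfies, for large $n$,
$$|\mathbb Ef(G+\mu\xi)-\mathbb E[f(G)(1+\psi(G))]|\le N^{-4}.$$

*Proof:* Put $\lambda=N^{(1-\kappa)/4}/2$. We first show that a test $g$ with $\mathbb Eg(G)\le N^{-22}$ has $\mathbb Eg(G+\lambda\xi)\le N^{-10}$ for large $n$.

Suppose not. On input $W$, run $g$ on $N^{21}$ independent copies of $R(W/2+\sqrt3\,G'/2)$, where $G'$ is fresh noise and $R$ rotates each mode uniformly. Accept if any run accepts. This accepts $W=G$ with probability at most $1/N$.

For $W=G+2\lambda\xi$, one run accepts with probability $U_{1/2}\bar g(G)$, where $\bar g(z)=\mathbb E_R\,g(R(z+\lambda\xi))$. For every $\xi$, we have $\mathbb E\sqrt{\bar g}\ge\mathbb E\bar g>N^{-10}$. By reverse hypercontractivity and $(1-a)^m\le1/(ma)$, all runs reject with probability at most $1/N$. This contradicts $H_d$.

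Now let $f_{\le D}$ be the Hermite truncation of $f$. Put $\rho=\mu/\lambda=2N^{-\kappa/4}$ and $u=U_\rho(f-f_{\le D})$. The difference to be bounded is $\mathbb Eu(G+\lambda\xi)$, and $\|u\|_2\le\rho^{D+1}$.

A circuit can estimate $u$ within $N^{-5}$ by sampling, with the coefficients of $f_{\le D}$ hardwired. Let $g$ accept when the estimate exceeds $2N^{-5}$ in magnitude. If $D$ is large in terms of $\kappa$, Chebyshev's inequality gives $\mathbb Eg(G)\le N^{-22}$. Hence
$$\Pr\big(|u(G+\lambda\xi)|>3N^{-5}\big)\le2N^{-10}.$$
Also $\mathbb Eu(G+\lambda\xi)^2=O(1)$. Indeed, $U_\rho f$ is bounded, $\|(U_\rho f_{\le D})^2\|_2\le3^D$, and the likelihood ratio truncated at degree $2D$ has bounded norm. Cauchy–Schwarz gives $|\mathbb Eu(G+\lambda\xi)|=O(N^{-5})$. ∎

A spike is thus detectable only through $\psi$. A very small displacement removes that effect.

**Lemma 9:** There is a polynomial $p$ of bounded degree, bounded below by a positive constant, with $\mathbb Ep(G)=1$ and $\|p-1-\psi\|_2\le N^{-4}$. Let $\pi$ have density $p$ relative to the law of $G$, and let $\mathcal K$ be the increasing triangular map from $\pi$ to that law. Then $\Delta(y)=\mathcal K(y)-y/\sigma$ satisfies $\mathbb E_\pi\|\Delta\|^2=O(\gamma^3)$.

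*Proof:* Take $p=(1+\psi+\psi^{2k})/(1+\mathbb E\psi^{2k})$ for a large constant $k$. The polynomial $1+a+a^{2k}$ has a positive minimum, and hypercontractivity gives $\|\psi^{2k}\|_2=O(\gamma^{2k})$.

The inequality $(1+a)\log(1+a)\le a+a^2/2+|a|^3$ gives $\mathbb E[p\log p]\le\gamma^2/4+O(\gamma^3)$. Also $\mathbb E_\pi\|y\|^2=N\sigma^2+O(N^{-3})$. Therefore
$$\mathrm{KL}(\pi\|N(0,\sigma^2\mathbf I))=\mathbb E[p\log p]-\tfrac N2(\sigma^2-1-\log\sigma^2)+O(N^{-3})=O(\gamma^3),$$
because the terms $\gamma^2/4$ cancel. Apply the transportation inequality to $\sigma\mathcal K$. ∎

Let $\bar\Delta$ be $\Delta$ clipped radially to norm $N^2$. With independent spikes $\xi_j$, define
$$Y_0=G,\qquad Y_j=\frac{Y_{j-1}+\mu\xi_j}\sigma+\bar\Delta(Y_{j-1}+\mu\xi_j),\qquad j\le t=\Big\lceil\frac{4\sqrt N\log N}\gamma\Big\rceil.$$

> **Call-out #3: These operations can be performed by circuits.** Each coordinate of $\mathcal K$ is a Gaussian quantile of a conditional distribution function of $\pi$. The conditional density is a Gaussian density times a ratio of bounded-degree polynomials, both bounded below. On balls of polynomial radius, $\mathcal K$ is therefore $e^{\operatorname{poly}(N)}$-Lipschitz and computable to polynomially many bits. Clipping keeps the iterates in such a ball, except with negligible probability. Every final test below is either Lipschitz in the same sense or preceded by fresh Gaussian noise of inverse-polynomial variance. The latter also holds in Lemma 8. Finite precision thus changes acceptance probabilities by $N^{-\omega(1)}$.

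Assume $H_d$. By Lemmas 8 and 9, tests distinguish $Y_1$ from $G$ with advantage $O(N^{-4})$. Apply this to tests that first perform further steps of the recursion, and sum. Since $t\le N$, every $Y_j$ is indistinguishable from $G$ up to advantage $O(N^{-3})$.

Using $\|\bar\Delta\|/N^2$ as a test, we obtain
$$\mathbb E\|\bar\Delta(Y_{j-1}+\mu\xi_j)\|\le\mathbb E_\pi\|\Delta\|+O(1/N)=O(\gamma^{3/2}).$$
Now $\sigma^{-t}\le1/N$ and $\sum_{i\ge0}\sigma^{-i}\le3\sqrt N/\gamma$. Unrolling the recursion, $X=\mu\sum_j\sigma^{-(t-j+1)}\xi_j$ satisfies
$$\mathbb E\|Y_t-X\|=O(\sqrt{\gamma N}),\qquad\|X\|_*^2\le9N^{3/2+\kappa},\qquad\operatorname{rank}X\le t.\tag{10}$$

**Theorem 5:**

(a) If the tensor has at least $F$ parallel fibers of length $n$, every scheme uses $\Omega(nF)$ bits, whatever its running time.

(b) Assume $H_d$ and fix $c>0$. For order-$d$ tensors of side $n$, with $n\le F\le n^{d/2}$, every scheme implemented by polynomial-size circuits uses more than $F^{2-c}$ bits for all large $n$.

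*Proof:* Fix $\varepsilon<\varepsilon'<1$. For (a), fill $F$ parallel fibers with Gaussian entries and set the rest to zero. This tensor has $e_F=0$ by Claim 1, so Lemma 7 applies.

For (b), take $\kappa<\min(c/8,1/4)$. Carry out the construction on the largest subcube whose number of entries satisfies $N^{1/2+2\kappa}\le F$, and pad with zeros. Then $F^{2-c}=o(N)$.

Put $Y=\sqrt{1-N^{-2}}\,Y_t+G'/N$. Tests cannot distinguish $Y$ from $G$, so $\|Y\|^2=(1+o(1))N$ with probability $1-o(1)$. By (10), $e_F(Y)=o(N)$ with probability $1-o(1)$ as well.

A scheme with $F^{2-c}$ bits would therefore reconstruct $Y$ within squared error $\varepsilon'N$ with probability at least $1/2-o(1)$. By Lemma 7, it does so for $G$ with probability $o(1)$. Running the scheme and checking its error would distinguish the two, a contradiction. ∎

## VII. Summary and Take-Home Points

**Summary:** Random replicas can be decompressed without being decomposed. For a nuclear-norm benchmark and additive error, this gives a polynomial-time guarantee for every input tensor, using $\tilde O(nF+F^2)$ measurements.

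**Scope:** The powers of $\log F$ and $1/\varepsilon$ are large, and no claim of practical speed is made. The results do not give exact recovery or identify rank-one factors. The only unproved assumption is $H_d$, on which Lemma 8 and Theorem 5(b) depend.

**Take-home points:**

1. For $F\le I\le J\le K$, the storage gain $IJ/F$ is attainable in polynomial time, up to the factor hidden in $\tilde O$. The fit matches every nonnegative rank-$F$ model up to $\varepsilon\|T\|^2$ in expectation. This gain is optimal in the same sense.
2. Partial transposition allows a subspace of dimension about $F$ to be learned from slabs containing about $F^2$ numbers in total.
3. Under $H_d$, at constant accuracy and for $F\le n^{d/2}$, the polynomial-time storage limit is $nF+F^2$, up to a factor $n^{o(1)}$.
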